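# The Best Possible Projection for Dual Recovery in Distance Metric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far dual random projection for distance metric learning (DML) can be improved by choosing a better projection. The method projects $N$ triplets into $m$ dimensions, solves the dual problem there, and rebuilds a metric from the original points. We allow any linear projection, even one chosen with knowledge of the solution. For linear classification, this freedom makes one dimension sufficient. For DML with data of rank $r$, we show that the worst-case dimension for exact recovery is precisely $\min\{r,\lfloor\sqrt{4N+1}\rfloor-1\}$, if ties between dual solutions are broken favorably. We then consider $\gamma$-smooth losses, regularization parameter $\lambda$ and difference vectors of norm at most one, with $K=\gamma/\lambda\ge1$. Once $m$ exceeds a constant multiple of $K^{2/3}$, the worst-case relative error of the best projection is $\Theta(K/m^{3/2})$ for the dual variables and $\Theta(\sqrt K/m)$ for the metric. The lower bounds use only $O(m^2)$ triplets, and the bound for the metric survives the final projection onto the positive semi-definite cone.

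## 1 Introduction

Distance metric learning (DML) fits a $d\times d$ matrix to similarity constraints, which is expensive when $d$ is large. Qian et al. (2015) reduce the cost by *dual random projection* (DuRP). Their algorithm maps the data into $m$ dimensions with a Gaussian matrix and computes one dual variable per triplet. It then uses these variables as weights on the original triplets. The resulting metric can have full rank, however small $m$ is.

Two guarantees support the method. For data of rank $r$, the metric is recovered from $O(r\log r/\varepsilon^2)$ projections. For smooth losses and arbitrary data, the error in the dual variables decays as $m^{-1/2}$. The experiments are far more favorable, with good results at $m=10$.

This gap invites a search for better projections. One could use principal component analysis, use the labels, or learn the projection. In this paper we determine how much any such choice can gain.

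The question is specific to metric learning. For a linear classifier $w_*$, projecting onto the line through $w_*$ preserves every margin and therefore preserves the dual solution. No lower bound can hold for all projections in that setting. In DML, the projection acts on both sides of the unknown matrix, and we find three limits.

- **Exact recovery.** In the worst case it takes $\min\{r,\lfloor\sqrt{4N+1}\rfloor-1\}$ dimensions, with favorable tie-breaking. For the hinge loss and small $\lambda$, removing a single dimension can force an arbitrarily large relative error.
- **Dual variables.** For $\gamma$-smooth losses and normalized data, the optimal worst-case error is $\Theta(K/m^{3/2})$, where $K=\gamma/\lambda\ge1$ and $m\gtrsim K^{2/3}$. For smaller $m$ it is at least a constant.
- **The metric.** Under the same assumptions, the optimal worst-case error is $\Theta(\sqrt K/m)$.

The last result is the main one. Its lower bound does not follow from counting dimensions, because the recovered metric has no rank constraint and errors in the dual variables can cancel. We use a sign constraint instead: the projected problem cannot turn a positive semi-definite (PSD) metric into an indefinite one.

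The projections in our upper bounds are built from solutions of full-dimensional problems. They show that the lower bounds are tight, but they do not give a faster algorithm.

Section 2 reviews earlier work, Section 3 sets up the problem and states the results, and Section 4 concludes. All proofs are in the appendix.

## 2 Related Work

Zhang et al. (2013) introduced dual recovery for linear classification, and Qian et al. (2015) carried it over to DML. Yang et al. (2015) replaced the low rank assumption by sparsity of the dual solution, again with an error of order $m^{-1/2}$. Wang et al. (2016) related the method to Hessian sketching.

The closest work is that of Lacotte and Pilanci (2020), who analyze dual recovery from data-dependent subspaces for linear models. On normalized data with no spectral decay assumption, their guarantee is of order $\sqrt{K/m}$. Their lower bounds on the recovery error concern oblivious sketches, as does the bound of Kacham and Woodruff (2022) on the sketch size for ridge regression. We know of no earlier lower bound for dual recovery that covers all data-dependent projections.

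Other studies ask whether a low dimensional metric is itself accurate. Alishahi et al. (2023) bound the effect of truncating a learned metric. Arvanitakis et al. (2026) construct triplets on which every embedding of insufficient dimension performs poorly. These results do not control the full rank matrix produced by dual recovery.

Our proofs borrow several ideas. Exact rank reduction is due to Barvinok (1995) and Pataki (1998), and Theorem 1(a) applies their argument to two cones at once. Gaussian rounding of PSD matrices appears in Barvinok (2002) and So et al. (2008). Removing the leading eigenvectors before rounding is the idea behind Hutch++ (Meyer et al., 2021). We convert a rounded matrix into a projection through the matrix geometric mean (Bhatia, 2007). The uniform small-ball argument in Lemma 8 follows Koltchinskii and Mendelson (2015).

## 3 Dual Recovery with an Arbitrary Projection

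For a triplet $(x_i^t,x_j^t,x_k^t)$, let $u_t=x_i^t-x_k^t$, $v_t=x_i^t-x_j^t$ and $A_t=u_tu_t^\top-v_tv_t^\top$. We assume throughout that $\|u_t\|_2,\|v_t\|_2\le1$, and we allow repeated points and triplets. The possible $A_t$ are thus the symmetric matrices of spectral norm at most one with at most one positive and at most one negative eigenvalue. We describe instances by listing these matrices.

Given a convex loss $\ell:\mathbb R\to\mathbb R$ and $\lambda>0$, the target is
$$
M_*=\arg\min_{M=M^\top}\ \frac\lambda2\|M\|_F^2+\frac1N\sum_{t=1}^N\ell(\langle A_t,M\rangle).
$$
We write $\beta$ for the negative of the dual vector of Qian et al. (2015), and set
$$
M(\beta)=\frac1{\lambda N}\sum_{t=1}^N\beta_tA_t .
$$
An optimal dual solution $\beta_*$ satisfies $M_*=M(\beta_*)$.

### 3.1 The Projected Problem

Let $\ell_*$ be the conjugate of $\ell$. For $R\in\mathbb R^{d\times m}$, the dual problem for the projected points $R^\top x$ is
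$$
\max_\beta\ -\frac1N\sum_{t=1}^N\ell_*(-\beta_t)-\frac\lambda2\|R^\top M(\beta)R\|_F^2. \tag{1}
$$
Dual recovery takes an optimal solution $\widehat\beta$, forms $\widehat M=M(\widehat\beta)$, and outputs its projection $\Pi(\widehat M)$ onto the PSD cone. DuRP is the case of a Gaussian $R$. We let $R$ depend on the entire instance. This also covers retuning the weight of the quadratic term in (1), which amounts to rescaling $R$.

Problem (1) depends on $R$ only through $Q=RR^\top$. A vector $\widehat\beta$ is optimal if and only if
$$
-\widehat\beta_t\in\partial\ell(\langle A_t,W\rangle)\ \text{ for all }t,\qquad\text{where }W=Q\widehat MQ. \tag{2}
$$
The case $Q=I$ characterizes $\beta_*$. If $\ell$ is $\gamma$-smooth, meaning that $\ell'$ is $\gamma$-Lipschitz, the solution is unique. Our lower bounds use only two properties of $W$: its rank is at most $m$, and it is PSD whenever $\widehat M$ is.

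### 3.2 Main Theoretical Results

We begin with exact recovery.

**Theorem 1.** *Let $m_0=\min\{r,\lfloor\sqrt{4N+1}\rfloor-1\}$.*

*(a) For every convex loss and any $N$ triplets in an $r$-dimensional subspace, there is an $R$ with $m_0$ columns for which $\beta_*$ solves (1). For a smooth loss, this forces $\widehat M=M_*$.*

*(b) For the hinge loss and $\lambda<1/N$, there are $N$ triplets in $\mathbb R^r$ such that $\widehat M\ne M_*$ for every $R$ with fewer than $m_0$ columns and every solution of (1).*

*(c) For the hinge loss and $r\ge2$, there are $N=2r(r-1)$ triplets in $\mathbb R^r$ such that every $R$ with fewer than $r$ columns and every solution of (1) give*
$$
\|\Pi(\widehat M)-\Pi(M_*)\|_F\ge\Big(\frac1{\lambda Nr^3}-1\Big)\|M_*\|_F .
$$

The proof is in Appendix A. Theorem 1 of Qian et al. (2015) is uniform in $\lambda$ and $N$. Part (c) shows that any guarantee of that kind needs $m\ge r$, whatever the projection and the target accuracy.

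We next consider smooth losses. Write $K=\gamma/\lambda$, and let $c,C$ denote positive absolute constants. The lower bounds use the loss $\ell_\gamma$ defined, up to an additive constant, by
$$
-\ell_\gamma'(z)=\phi(\gamma z),\qquad \phi(z)=\min\{1,\max\{0,1-z\}\}.
$$
This is the usual smoothed hinge loss when $\gamma=1$, and a $\gamma$-smooth rescaling of it otherwise.

**Theorem 2.** *(a) For every $\gamma$-smooth convex loss, every set of triplets and every $m\ge4$, some $R$ with $m$ columns gives*
$$
\|\widehat\beta-\beta_*\|_2\le 300\,K m^{-3/2}\|\beta_*\|_2 .
$$
*(b) For the loss $\ell_\gamma$, every $m\ge1$ and every $N\ge Cm^2$, there are $N$ triplets in $\mathbb R^{2m}$ with $\beta_*\neq0$ such that every $R$ with $m$ columns gives*
$$
\|\widehat\beta-\beta_*\|_2\ge c\min\{1,Km^{-3/2}\}\|\beta_*\|_2 .
$$

The proof is in Appendix B. With our normalization and $\lambda=1/N$, Theorem 2 of Qian et al. (2015) gives a worst-case bound of order $K\sqrt{\log N/m}$. A better projection can thus raise the exponent of $m$ from $1/2$ to $3/2$, and no further in a bound that is uniform in $N$. When $\lambda=1/N$ and $\gamma=1$, part (b) also shows that a small constant error can require $\Omega(\sqrt N)$ dimensions.

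**Theorem 3.** *Let $K\ge1$.*

*(a) For every $\gamma$-smooth convex loss, every set of triplets and every $m\ge C\sqrt K\log(2K)$, some $R$ with $m$ columns gives*
$$
\|\Pi(\widehat M)-\Pi(M_*)\|_F\le\|\widehat M-M_*\|_F\le\frac{C\sqrt K}{m}\|M_*\|_F .
$$
*(b) For the loss $\ell_\gamma$ and every $m\ge1$, there are at most $Cm^2$ triplets in $\mathbb R^{2m+1}$ such that $M_*$ is positive definite and every $R$ with $m$ columns gives*
$$
\|\Pi(\widehat M)-M_*\|_F\ge c\min\Big\{\frac{\sqrt K}{m},\,m^{-1/4}\Big\}\|M_*\|_F .
$$

The proof is in Appendix C. The minimum in (b) equals $\sqrt K/m$ when $m\ge K^{2/3}$, so the two parts match for $m\ge CK^{2/3}$.

The lower bound works as follows. A matrix $W$ of low rank must perturb a constant fraction of the margins. We place triplets where $\phi$ changes slope, so that perturbations of opposite signs do not cancel in the dual variables. These triplets share a small component in one extra coordinate, where the resulting bias accumulates. To remove the bias, $W$ would need a negative diagonal entry in that coordinate. This is impossible while $\widehat M$ is PSD.

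The upper bound removes dimensions gradually and solves the problem again after each step. Each step weakens the ability of the projected problem to correct errors, but the new perturbations shrink faster still.

Together, the theorems determine the required dimension.

**Corollary 4.** *Fix $K\ge1$. Consider all $\gamma$-smooth convex losses and all sets of at most $N$ triplets in an $r$-dimensional subspace. The least $m\ge1$ for which every such instance has a projection with relative error at most $\varepsilon$ is*
$$
\Theta\big(\min\{r,\sqrt N,(K/\varepsilon)^{2/3}\}\big)\quad\text{for the dual variables, if }\varepsilon\le c,
$$
$$
\Theta\big(\min\{r,\sqrt N,\sqrt K/\varepsilon\}\big)\quad\text{for the metric, if }\varepsilon\le cK^{-1/6}.
$$
*Here the errors are measured as in Theorems 2 and 3.*

*Proof.* The upper bounds follow from part (a) of the three theorems. For the metric, $\varepsilon\le cK^{-1/6}$ ensures that $\sqrt K/\varepsilon\gtrsim\sqrt K\log(2K)$. For the lower bounds, let $m$ be at most a small constant times the stated minimum. The instances of Theorems 2(b) and 3(b) are then admissible and have error greater than $\varepsilon$. For the metric with $m<K^{2/3}$, this uses $m^{-1/4}>K^{-1/6}$. ∎

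## 4 Conclusion

We have determined how much a better linear projection can improve dual recovery for DML. Exact recovery takes about $\min\{r,2\sqrt N\}$ dimensions in the worst case. For smooth losses, normalized data and $m\gtrsim K^{2/3}$, the optimal errors are of order $K/m^{3/2}$ for the dual variables and $\sqrt K/m$ for the metric.

Three questions remain open. Our bounds for the metric do not match when $m\ll K^{2/3}$. We have not determined the optimal dependence on $\lambda$ and $\varepsilon$ for the hinge loss. We also do not know whether projections with the optimal rates can be found more cheaply than $M_*$ itself.

## Appendix A. Proof of Theorem 1

For a symmetric matrix $S$, let $S^\pm=\Pi(\pm S)$, and let $P^\pm$ be the orthogonal projectors onto their ranges. Write $\mathcal AX=(\langle A_t,X\rangle)_{t=1}^N$.

**Lemma 5.** *Suppose $Z^\pm\succeq0$ have ranges contained in those of $S^\pm$. There are $T^\pm\succeq0$, with ranges also contained in those of $S^\pm$, such that $T^\pm S^\pm T^\pm=Z^\pm$ and $\operatorname{rank}T^\pm=\operatorname{rank}Z^\pm$. If $Z^\pm\succeq\theta^2S^\pm$ with $\theta\ge0$, then $T^\pm\succeq\theta P^\pm$.*

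*Proof.* Fix a sign, drop it from the notation, and work on the range of $S$. Take
$$
T=S^{-1/2}(S^{1/2}ZS^{1/2})^{1/2}S^{-1/2}.
$$
The identity and the rank are immediate. The last claim follows from operator monotonicity of the square root. ∎

**Part (a).** Consider PSD pairs $(Z^+,Z^-)$ with ranges contained in those of $M_*^\pm$ and with $\mathcal A(Z^+-Z^-)=\mathcal AM_*$. One such pair is $(M_*^+,M_*^-)$. Choose a pair whose ranks $p,q$ have the least sum. Then $p+q\le\operatorname{rank}M_*\le r$.

Suppose that $p(p+1)/2+q(q+1)/2>N$. Then some nonzero pair of symmetric matrices $(H^+,H^-)$, supported on the ranges of $Z^\pm$, satisfies $\mathcal A(H^+-H^-)=0$. Moving along this pair or its negative until an eigenvalue first vanishes lowers the total rank, a contradiction. Hence
$$
\frac{(p+q)^2}4+\frac{p+q}2\le\frac{p(p+1)}2+\frac{q(q+1)}2\le N,
$$
and so $p+q\le m_0$.

Apply Lemma 5 with $S=M_*$ and set $Q=T^++T^-$. This matrix is PSD of rank at most $m_0$, and $\mathcal A(QM_*Q)=\mathcal AM_*$. Thus $\beta_*$ satisfies (2).

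**Part (b).** We may assume $m_0\ge2$. Let $p=\lceil m_0/2\rceil$ and $q=\lfloor m_0/2\rfloor$, and work in $\mathbb R^p\oplus\mathbb R^q\subseteq\mathbb R^r$.

Identify $\mathbb R^p$ with the vectors of coordinate sum zero in $\mathbb R^{p+1}$. The $p(p+1)/2$ vectors $a=(e_i-e_j)/\sqrt2$, $i<j$, give linearly independent matrices $aa^\top$ whose sum is $\frac{p+1}2I_p$. Use these as triplet matrices, together with the analogous matrices $-aa^\top$ in $\mathbb R^q$. Their total number is $\lfloor(m_0+1)^2/4\rfloor\le N$. Pad the list with zero matrices.

Give the two groups the weights $2\lambda N/(p+1)$ and $2\lambda N/(q+1)$, and give the zero matrices weight one. The first two weights lie in $(0,1)$. They produce the matrix $I_p\oplus(-I_q)$, under which every nonzero triplet has margin one. By (2), this matrix is $M_*$.

If $\widehat M=M_*$, linear independence forces $\widehat\beta$ to have the same weights on the nonzero triplets. By (2), their margins under $W$ equal one. The matrices in each group span all symmetric matrices on their block. The restriction of $W$ to $\mathbb R^p\oplus\mathbb R^q$ therefore has the form
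$$
\begin{pmatrix}I_p&B\\B^\top&-I_q\end{pmatrix}.
$$
The Schur complement $-I_q-B^\top B$ is invertible, so $m\ge\operatorname{rank}W\ge m_0$.

**Part (c).** For each ordered pair $i\ne j$, use the two triplet matrices
$$
\tfrac1re_ie_i^\top\pm\tfrac12(e_ie_j^\top+e_je_i^\top).
$$
The matrix $rI$ has zero loss, so $\|M_*\|_F\le r^{3/2}$.

If all margins under $W$ were positive, we would have $|W_{ij}|<W_{ii}/r$ for all $i\ne j$. Then $W$ would be strictly diagonally dominant and hence invertible. For $m<r$, some margin is therefore nonpositive, and its dual variable equals one.

All dual variables are nonnegative, and every $A_t$ has trace $1/r$. Hence
$$
\|\Pi(\widehat M)\|_F\ge\frac{\operatorname{tr}\widehat M}{\sqrt r}\ge\frac1{\lambda Nr^{3/2}}\ge\frac{\|M_*\|_F}{\lambda Nr^3}.
$$
The triangle inequality completes the proof. ∎

## Appendix B. Proof of Theorem 2

Let $\|h\|_N=\|h\|_2/\sqrt N$. Each $A_t$ has trace norm at most two, so
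$$
\|M(h)\|_F\le\|M(h)\|_{\rm tr}\le2\|h\|_N/\lambda. \tag{3}
$$
We need three lemmas, all of which are used again in Appendix C. The first is a variant of the perturbation argument of Zhang et al. (2013) and Qian et al. (2015).

**Lemma 6.** *Let $\ell$ be convex and $\gamma$-smooth. Given $z\in\mathbb R^N$, let $\beta_t=-\ell'(z_t)$ and $M=M(\beta)$. For any $R$, put $w=\mathcal A(QMQ)-z$. Then the solution of (1) satisfies*
$$
\|\widehat\beta-\beta\|_N\le\gamma\|w\|_N,\qquad\|R^\top(\widehat M-M)R\|_F\le\tfrac12\sqrt K\,\|w\|_N .
$$

*Proof.* Let $h=\widehat\beta-\beta$ and $\Delta=M(h)$. The margins in (2) are $\widehat z=z+w+\mathcal A(Q\Delta Q)$. Since $\ell'$ is nondecreasing and $\gamma$-Lipschitz, $h_t^2/\gamma\le-h_t(\widehat z_t-z_t)$. Averaging over $t$ gives
$$
\|h\|_N^2/\gamma+\lambda\|R^\top\Delta R\|_F^2\le\|h\|_N\|w\|_N .
$$
This proves the first bound. The second follows from $xy-x^2/\gamma\le\gamma y^2/4$. ∎

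Define a seminorm on symmetric matrices by
$$
\rho(X)^2=\frac1{2N}\sum_t\big[(u_t^\top Xu_t)^2+(v_t^\top Xv_t)^2\big].
$$
It is monotone on the PSD cone. It also satisfies $\rho(I)\le1$ and $\|\mathcal AX\|_N\le2\rho(X)$.

Call a PSD matrix $X$ *$(k,\tau)$-thin* if $X\preceq L+Y$ for some PSD matrices with $\operatorname{rank}L\le k$ and $\rho(Y)\le\tau$. The *parts* of a pair $(R,M)$ are the two matrices $R(R^\top MR)^\pm R^\top$. Their difference is $QMQ$.

**Lemma 7.** *Let $R\in\mathbb R^{d\times d}$ be invertible, and suppose both parts of $(R,M)$ are $(k,\tau)$-thin. For every integer $n\ge1$ and every $\theta\in[0,1)$, there is $R'\in\mathbb R^{d\times d}$ such that, with $Q'=R'R'^\top$:*

1. *$\|\mathcal A(Q'MQ'-QMQ)\|_N\le8\tau/\sqrt n$;*
2. *$Q'\succeq\theta Q$ and $\rho(Q')\le(1+n^{-1/2})\rho(Q)$;*
3. *both parts of $(R',M)$ are $(k+n,\theta^2\tau)$-thin;*
4. *if $\theta=0$, then $\operatorname{rank}Q'\le2(k+n)$.*

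*Proof.* Let $X\preceq L+Y$ be one of the parts. We first arrange that $X=L+Y$. If $X\preceq FF^\top$, then $X^{1/2}=FB$ for some contraction $B$ (Douglas, 1966). Taking $F=[L^{1/2},Y^{1/2}]$ gives $X^{1/2}=L^{1/2}B_1+Y^{1/2}B_2$ with $\|B_2\|_2\le1$. Let $P$ project onto the row space of $L^{1/2}B_1$. Then $X^{1/2}PX^{1/2}$ has rank at most $k$, and
$$
X^{1/2}(I-P)X^{1/2}=Y^{1/2}B_2(I-P)B_2^\top Y^{1/2}\preceq Y .
$$
We use these two matrices as the new $L$ and $Y$.

Let $G\in\mathbb R^{d\times n}$ have independent $\mathcal N(0,1/n)$ entries, and put
$$
\widetilde X=L+(1-\theta^2)Y^{1/2}GG^\top Y^{1/2}+\theta^2Y .
$$
This matrix is $(k+n,\theta^2\tau)$-thin and has mean $X$. Its range lies in that of $X$, and $\widetilde X\succeq\theta^2X$. For every vector $x$, the variance of a chi-squared variable gives
$$
\mathbb E\big(x^\top(\widetilde X-X)x\big)^2\le\tfrac2n(x^\top Yx)^2\le\tfrac2n(x^\top Xx)^2. \tag{4}
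$$

Do this independently for the two parts $X^\pm$. Apply Lemma 5 to $S=R^\top MR$ and $Z^\pm=R^{-1}\widetilde X^\pm R^{-\top}$, and define
$$
T=T^++T^-+\theta(I-P^+-P^-),\qquad R'=RT^{1/2}.
$$
The matrix $T$ preserves the ranges of $S^+$ and $S^-$. Hence $(R'^\top MR')^\pm=T^{1/2}S^\pm T^{1/2}$, and the parts of $(R',M)$ are exactly $\widetilde X^\pm$. This proves claim 3. Claim 4 and the inequality $Q'\succeq\theta Q$ follow from Lemma 5.

By (4) and independence, $\mathbb E\|\mathcal A(Q'MQ'-QMQ)\|_N^2\le16\tau^2/n$. Claim 1 therefore fails with probability at most $1/4$.

It remains to bound $\rho(Q')$. Put $U^\pm=T^\pm-P^\pm$. Then
$$
Z^\pm-S^\pm=U^\pm S^\pm+S^\pm U^\pm+U^\pm S^\pm U^\pm\succeq U^\pm S^\pm+S^\pm U^\pm .
$$
Integrating on the range of $S^\pm$ gives
$$
H^\pm:=\int_0^\infty e^{-sS^\pm}(Z^\pm-S^\pm)e^{-sS^\pm}\,ds\succeq U^\pm .
$$
Thus $T\preceq I+H$, where $H=H^++H^-$. By (4) and Minkowski's inequality, every vector $y$ satisfies
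$$
\big(\mathbb E(y^\top Hy)^2\big)^{1/2}\le\sqrt{\frac2n}\sum_\pm\int_0^\infty y^\top S^\pm e^{-2sS^\pm}y\,ds\le\frac{\|y\|_2^2}{\sqrt{2n}} .
$$
Taking $y=R^\top u_t$ and $y=R^\top v_t$ yields $\mathbb E\rho(RHR^\top)^2\le\rho(Q)^2/(2n)$. Since $\rho(Q')\le\rho(Q)+\rho(RHR^\top)$, claim 2 fails with probability at most $1/2$. Some outcome therefore satisfies all four claims. ∎

The third lemma supplies the vectors for the hard instances.

**Lemma 8.** *Let $D\ge2$, $N_0\ge CD^2$ and $\delta=1/(2\sqrt{D+2})$. There is a list of $N_0$ unit vectors in $\mathbb R^D$ with the following properties. A uniformly chosen member $a$ satisfies $\mathbb E\,aa^\top=I/D$. Moreover, for every symmetric $V$ of rank at most $D/2$ and every $y\in\mathbb R$,*
$$
\Pr\Big\{|a^\top Va-y|\ge\delta\max\{|y|,|\operatorname{tr}V|/D\}\Big\}\ge10^{-3}.
$$

*Proof.* First let $a=g/\|g\|_2$ with $g$ standard Gaussian. For symmetric $B$,
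$$
\mathbb E(a^\top Ba)^2=\frac{2\|B\|_F^2+(\operatorname{tr}B)^2}{D(D+2)} .
$$
A Gaussian polynomial $f$ of degree two satisfies $\mathbb Ef^4\le81(\mathbb Ef^2)^2$ by hypercontractivity (O'Donnell, 2014). The same inequality holds for $a^\top Ba$, because $\|g\|_2$ is independent of $a$ and $\mathbb E\|g\|_2^8\ge(\mathbb E\|g\|_2^4)^2$. The Paley–Zygmund inequality gives
$$
\Pr\big\{|a^\top Ba|\ge\delta\sqrt{2/D}\,\|B\|_F\big\}\ge1/144. \tag{5}
$$

Draw $k=\lfloor N_0/2\rfloor$ such vectors independently. The events in (5) are unions of two half-spaces in the variable $aa^\top$, so they form a class of VC dimension $O(D^2)$. For a class of VC dimension $v$, the expected largest deviation between empirical and true probabilities is $O(\sqrt{v/k})$ (Vershynin, 2018, Section 8.3). For large $C$, with probability at least $3/4$, every event in (5) thus has empirical frequency at least $1/288$.

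The sum $S=\sum_{i\le k}a_ia_i^\top$ satisfies $\mathbb E\|S-kI/D\|_F^2\le k$. Hence $S\preceq2kI/D$ with probability at least $1-D^2/k\ge3/4$. Fix a sample with both properties.

The matrix $N_0I/D-S$ is PSD and has integer trace $N_0-k\ge D$. By the Schur–Horn theorem (Horn, 1954), any such matrix is a sum of $N_0-k$ matrices $aa^\top$ with $\|a\|_2=1$. Append these vectors to the sample. The full list has $\mathbb E\,aa^\top=I/D$, and every event in (5) has frequency at least $1/864$.

Finally, take $B=V-yI$. The kernel of $V$ has dimension at least $D/2$, so $\|V-yI\|_F\ge|y|\sqrt{D/2}$ for every $y$. The left side is smallest at $y=\operatorname{tr}V/D$. It is therefore also at least $(|\operatorname{tr}V|/D)\sqrt{D/2}$. ∎

**Part (a).** Let $k=\lfloor m/4\rfloor\ge m/7$. Separating the $k$ largest eigenvalues shows that $M_*^\pm$ are $(k,\|M_*\|_{\rm tr}/k)$-thin. Apply Lemma 7 to $(I,M_*)$ with $n=k$ and $\theta=0$. The resulting $Q'$ has rank at most $m$, so it has a factor with $m$ columns. Lemma 6 with $z=\mathcal AM_*$, followed by (3), gives
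$$
\|\widehat\beta-\beta_*\|_N\le8\gamma k^{-3/2}\|M_*\|_{\rm tr}\le16Kk^{-3/2}\|\beta_*\|_N\le300Km^{-3/2}\|\beta_*\|_N .
$$

**Part (b).** Replacing $M$ by $\gamma M$ leaves the dual variables and all relative errors unchanged. We may therefore take $\gamma=1$ and $\lambda=1/K$. Condition (2) becomes
$$
\widehat\beta_t=\phi(\langle A_t,W\rangle),\qquad\widehat M=\frac KN\sum_t\widehat\beta_tA_t,\qquad W=Q\widehat MQ. \tag{6}
$$

Let $D=2m$ and $A_t=a_ta_t^\top$, using Lemma 8 with $N_0=N$. Substitution in (6) with $Q=I$ shows that $M_*=\mu I$, where $\mu=K/(K+D)$. Every entry of $\beta_*$ equals $1-\mu$.

For every real $s$, we have $|\phi(s)-\phi(\mu)|\ge\min\{|s-\mu|,\mu,1-\mu\}$. Lemma 8 with $V=W$ and $y=\mu$ gives
$$
\|\widehat\beta-\beta_*\|_N\ge10^{-3/2}\min\{\delta\mu,1-\mu\}=10^{-3/2}\min\{\delta K/D,1\}\,\|\beta_*\|_N .
$$
Since $\delta/D\ge cm^{-3/2}$, the proof is complete. ∎

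## Appendix C. Proof of Theorem 3

### C.1 The Upper Bound

Set
$$
n=\lfloor m/20\rfloor,\quad J=\lceil\tfrac18\log_2K\rceil,\quad n_j=\lceil2^{-j}n+512\sqrt K\rceil,\quad\tau_j=32^{-j}\frac{\|M_*\|_F}{\sqrt n}.
$$
Let $k_0=n$ and $k_{j+1}=k_j+2n_j$.

We construct invertible matrices $R_0,\dots,R_J$. Write $Q_j=R_jR_j^\top$, and let $M_j$ be the matrix recovered from $R_j$. We maintain three properties:

- $Q_j\succeq8^{-j}I$;
- $\rho(Q_j)\le\prod_{i<j}(1+n_i^{-1/2})$;
- both parts of $(R_j,M_j)$ are $(k_j,\tau_j)$-thin.

The product is at most two, because $J\le2K^{1/4}$ and $\sqrt{n_i}\ge22K^{1/4}$.

Every symmetric $F$ satisfies, for every integer $k\ge1$,
$$
F\preceq L+\frac{\|F\|_F}{\sqrt k}I\quad\text{for some }L\succeq0\text{ of rank at most }k. \tag{7}
$$
To see this, keep the $k$ largest positive eigenvalues in $L$. In particular, the three properties hold for $R_0=I$ and $M_0=M_*$.

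Given $R_j$ with $j<J$, apply Lemma 7 to $(R_j,M_j)$ with parameters $n_j$ and $\theta=1/8$. Call the result $R_{j+1}$. The first two properties follow at once. Lemma 6 with $z=\mathcal A(Q_jM_jQ_j)$ gives
$$
\|R_{j+1}^\top(M_{j+1}-M_j)R_{j+1}\|_F\le\omega_j:=4\sqrt K\,\tau_j/\sqrt{n_j}. \tag{8}
$$

The parts of $(R_{j+1},M_j)$ are $(k_j+n_j,\tau_j/64)$-thin. Since $\Pi$ is nonexpansive, each of the two matrices
$$
F^{(\pm)}=(R_{j+1}^\top M_{j+1}R_{j+1})^\pm-(R_{j+1}^\top M_jR_{j+1})^\pm
$$
has Frobenius norm at most $\omega_j$. Apply (7) to them with $k=n_j$, and multiply by $R_{j+1}$ on the left and $R_{j+1}^\top$ on the right. The parts of $(R_{j+1},M_{j+1})$ are then $(k_j+2n_j,\tau)$-thin, where
$$
\tau=\frac{\tau_j}{64}+\frac{\omega_j}{\sqrt{n_j}}\rho(Q_{j+1})\le\frac{\tau_j}{64}+\frac{8\sqrt K}{n_j}\tau_j\le\frac{\tau_j}{32}.
$$
This establishes the third property.

We now add up the changes in the recovered matrix. By (8) and $Q_{j+1}\succeq8^{-(j+1)}I$,
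$$
\|M_J-M_*\|_F\le\sum_{j<J}8^{j+1}\omega_j\le\frac{32\sqrt K\|M_*\|_F}{n}\sum_{j\ge0}\Big(\frac{\sqrt2}4\Big)^j\le\frac{50\sqrt K}{n}\|M_*\|_F .
$$

Finally, apply Lemma 7 to $(R_J,M_J)$ with parameters $n_J$ and $\theta=0$. For large $C$, the resulting $Q$ has rank at most
$$
2(k_J+n_J)\le10n+2052(J+1)\sqrt K\le m .
$$
By Lemma 6, inequality (3) and $16^J\ge\sqrt K$,
$$
\|\widehat M-M_J\|_F\le\frac{16K\tau_J}{\sqrt{n_J}}\le\frac{16K}{16^Jn}\|M_*\|_F\le\frac{16\sqrt K}n\|M_*\|_F .
$$
The total error is at most $66\sqrt K\|M_*\|_F/n$. Applying $\Pi$ to both matrices cannot increase it. ∎

### C.2 The Lower Bound

We use the normalization (6). Suppose we have an instance for a parameter $K'\le K$. Multiplying its triplet matrices by $\sqrt{K'/K}$ gives an instance for $K$ with the same dual solutions and relative errors. We take $K'=\min\{K,m^{3/2}\}$. It thus suffices to prove the bound $c\sqrt K/m$ when $1\le K\le m^{3/2}$.

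Let $D=2m$, and work in $\mathbb R^D\oplus\mathbb Re$ with $e$ a unit vector. Take $a$ and $\delta$ from Lemma 8 with $N_0=O(D^2)$. Put
$$
b=K^{-1/2},\qquad\zeta=10^{-6}.
$$
Each instance below has three groups of equal size, obtained by repeating matrices where necessary. Expectations are averages within a group. For a given projection, write $s=a^\top Wa$ and $W_{ee}=e^\top We$. The restriction of $W$ to $\mathbb R^D$ has rank at most $D/2$, so Lemma 8 applies to $s$.

In both cases below, $M_*=\mu I_D\oplus\eta$ with $\mu,\eta>0$ and
$$
\frac{\eta}{\|M_*\|_F}\ge\frac{\zeta\delta\sqrt K}{2\sqrt D}\ge\frac{\zeta\sqrt K}{12m}. \tag{9}
$$
It then suffices to derive a contradiction from
$$
\|\Pi(\widehat M)-M_*\|_F<\eta. \tag{10}
$$

**Case 1: $D>K/100$.** Let
$$
\mu=\frac K{K+3D},\qquad\eta=\zeta\delta\mu\sqrt K,\qquad q=\frac b2\Big(1-\frac{b\eta}2\Big)-\frac{3\eta}K .
$$
Here $b\eta=\eta/(Kb)=\zeta\delta\mu$, so $q\in(0,1)$. Also $\delta\sqrt K\le5$, so $\eta\le\mu$.

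Fix a unit vector $a_0\in\mathbb R^D$. The three groups are
$$
aa^\top,\qquad\tfrac12\big[(x+\sigma\sqrt b\,e)(x+\sigma\sqrt b\,e)^\top-yy^\top\big],\qquad-q\,ee^\top .
$$
In the second group, each $a$ gives four matrices: $(x,y)$ is either $(a,a_0)$ or $(a_0,a)$, and $\sigma=\pm1$. Their average is $\frac b2ee^\top$. The instance has $12N_0$ triplets.

Under $\mu I_D\oplus\eta$, the margins of the three groups are $\mu$, $b\eta/2$ and $-q\eta$. The corresponding weights are $1-\mu$, $1-b\eta/2$ and $1$. Substitution in (6) confirms that this matrix is $M_*$. Since $\|M_*\|_F\le2\mu\sqrt D$, inequality (9) holds.

Assume (10). The smallest eigenvalue of $M_*$ is $\eta$, so $\Pi(\widehat M)$ is positive definite. It follows that $\widehat M=\Pi(\widehat M)$ and $W\succeq0$.

Only the first group contributes to the trace of $\widehat M$ on $\mathbb R^D$. By (10),
$$
1-\mathbb Es\le\mathbb E\phi(s)\le1-\mu+3\sqrt D\,\eta/K\le1-\mu/2 .
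$$
Hence $\mathbb Es\ge\mu/2$.

Let $z$ denote the margin under $W$ in the second group. The third group has weight one, because $W_{ee}\ge0$. Therefore
$$
0<e^\top\widehat Me=\eta+\frac{Kb}6\Big(\mathbb E\phi(z)-1+\frac{b\eta}2\Big),
$$
which gives
$$
\mathbb E[1-\phi(z)]<7\zeta\delta\mu. \tag{11}
$$

On the other hand, Lemma 8 shows that $|s-a_0^\top Wa_0|\ge\delta\mu/2$ for at least a $10^{-3}$ fraction of the vectors $a$. We have
$$
2z=x^\top Wx-y^\top Wy+2\sigma\sqrt b\,x^\top We+bW_{ee},
$$
and the last term is nonnegative. For each such $a$, at least one of its four triplets thus has $z\ge\delta\mu/4$. It follows that $\mathbb E[1-\phi(z)]\ge10^{-3}\delta\mu/16$, which contradicts (11).

**Case 2: $D\le K/100$.** In this range $\eta$ may exceed $\mu$, so accuracy alone does not make $\widehat M$ PSD. We obtain that property from the form of the triplets.

Let $\eta=\zeta\delta\sqrt K$ and $\mu=1+b\eta=1+\zeta\delta$. Choose $\xi\in(0,1/4)$ and $q\in(0,6\eta/K]$ such that
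$$
\xi(1-\xi)=3D\mu^2/K,\qquad q(1-q\eta)=3\eta/K .
$$
Both exist by continuity, since $3D\mu^2/K<3/16$ and $6\eta^2/K\le1/2$. Put $p=(1-\xi)/\mu$, which lies in $[1/2,1]$. The assumption $K\le m^{3/2}$ gives $\xi\ge3D/K\ge\delta$.

The three groups, with $3N_0$ triplets in total, are
$$
p\,aa^\top,\qquad aa^\top-b\,ee^\top,\qquad q\,ee^\top .
$$
Under $\mu I_D\oplus\eta$, their margins are $1-\xi$, $1$ and $q\eta$. The corresponding weights are $\xi$, $0$ and $1-q\eta$. Substitution in (6) confirms that this matrix is $M_*$. Since $K\le m^{3/2}$, we have $\|M_*\|_F\le2\sqrt D$, and (9) holds.

Assume (10). All dual variables are nonnegative, so $\widehat M$ is block diagonal and its block on $\mathbb R^D$ is PSD. Its last diagonal entry is positive, since otherwise the error in (10) would be at least $\eta$. Again $\widehat M=\Pi(\widehat M)$ and $W\succeq0$.

Write $\widehat\beta^{(1)},\widehat\beta^{(2)},\widehat\beta^{(3)}$ for the weights of the three groups. Positivity of the last entry, together with $\widehat\beta^{(3)}\le1$, gives
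$$
\mathbb E\widehat\beta^{(2)}<q/b\le6\zeta\delta .
$$
Since $s\ge0$ and $W_{ee}\ge0$, we have $\widehat\beta^{(2)}=\phi(s-bW_{ee})\ge(1-s)_+$. Hence
$$
\mathbb E(\mu-s)_+\le7\zeta\delta. \tag{12}
$$

Next, compare the traces of $\widehat M$ and $M_*$ on $\mathbb R^D$. By (10),
$$
\big|p\,\mathbb E\widehat\beta^{(1)}+\mathbb E\widehat\beta^{(2)}-p\xi\big|\le3\sqrt D\,\eta/K\le\zeta\delta .
$$
Thus $\xi-\mathbb E\widehat\beta^{(1)}\le14\zeta\delta$. We also have the pointwise identity
$$
\widehat\beta^{(1)}=(1-ps)_+=\xi+p(\mu-s)_+-\min\{p(s-\mu)_+,\xi\}.
$$
Taking expectations and using (12) gives $\mathbb E\min\{p(s-\mu)_+,\xi\}\le21\zeta\delta$. Adding (12) once more,
$$
\mathbb E\min\{p|s-\mu|,\xi\}\le28\zeta\delta .
$$
By Lemma 8 with $y=\mu$, the left side is at least $10^{-3}\delta/2$. This contradiction completes the proof. ∎
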